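# Variance Reduced Training with One Mini-Batch Stratified for Every Period

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing timestamps modulo the period of a recurring time series removes the seasonal part of the gradient variance, but it requires the period. We ask how large a weighted mini-batch must be if it is to be stratified for all periods $q\le P$ at once. This imposes about $3P^2/\pi^2$ linear constraints, and a series of that length admits nothing smaller than the full batch. We show that much longer series behave differently. If the length is a multiple of $\mathrm{lcm}(1,\dots,P)$, then $P^{1+o(1)}$ timestamps with signed weights suffice, and $\Omega(P\log P/\log\log P)$ are necessary. The batch is drawn without looking at the data. It is unbiased, and for every $q\le P$ its variance is at most that of drawing one example from each residue class modulo $q$. The main step constructs exactly $k$-wise uniform signed measures of near-optimal size over alphabets of different sizes. Using the batch as a control variate gives a non-convex training guarantee that depends on neither the seasonal variance nor the length of the series.

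## 1. Introduction

Forecasting models are trained on windows cut from a series, and windows at different phases of a seasonal cycle can have very different gradients. Lu et al. (2021) address this with SCott. It puts the window at time $t$ in stratum $t\bmod q$, draws from each stratum, and uses the weighted result as an anchor for subsequent steps. The strata are computed from timestamps alone, and differences between strata contribute exactly zero variance, however large they are.

The benefit depends on choosing $q$ correctly. If the gradients have a period coprime to $q$, each stratum looks like the whole dataset and nothing is gained. So we ask:

> *Can a single small mini-batch be stratified for every period up to $P$?*

The period $P$ alone requires $P$ timestamps. The common refinement of all the stratifications has $e^{(1+o(1))P}$ strata. Linear algebra reduces the batch to $O(P^2)$ timestamps, one per constraint, and to our knowledge no better exponent was known. We prove that on long series the right exponent is one.

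The main obstacle is that composite periods are linked. The residues of $t$ modulo distinct primes $p$ and $p'$ determine its residue modulo $pp'$. We therefore cannot partition the batch separately for each period. The residues must be jointly uniform across many overlapping sets of primes, and the weights must remain spread out enough to average noise.

This paper makes four contributions:

1. We prove a quadratic lower bound on the batch size for short series and a superlinear one for long series (Theorem 1).
2. For $N$ fields with at most $N$ values each and fixed $k$, we stratify all $k$-way cross-classifications with $N^{k+o(1)}$ points. Counting constraints gives $O(N^{2k})$ (Theorem 2).
3. Our main result is a sampler of size $P^{1+o(1)}$ that removes every sum of components with periods at most $P$ and divides the remaining variance by $P$ (Theorem 3).
4. We derive the resulting guarantee for smooth non-convex training (Theorem 4).

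**Notations.** We write $[N]=\{1,\dots,N\}$, $\Pi=\mathrm{lcm}(1,\dots,P)$ and $\Phi(P)=\sum_{q\le P}\varphi(q)\sim 3P^2/\pi^2$, where $\varphi$ is Euler's function. A *measure* is a real function on a finite set and may take negative values. Its *size* is the cardinality of its support, and its *mass* is the sum of its values. Size bounds for random measures hold for every outcome. We write $\delta_x$ for a point mass and $|\mu|$ for the pointwise absolute value. For a character $\chi$ of a finite abelian group, $\hat\mu(\chi)=\sum_x\mu(x)\chi(x)$.

## 2. Related Work

**Stratification in Stochastic Optimization.** Zhao & Zhang (2014), Lu et al. (2021), Tyurin et al. (2022) and Sokolov et al. (2026) analyze training with a given grouping of the examples. Faghri et al. (2020) obtain groups by clustering gradients. Our sampler neither selects a grouping nor inspects gradients. The optimizer around it uses the recursive estimator of SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018).

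**Balanced Samples and Limited Independence.** Carathéodory's theorem meets linear constraints with one point per constraint. The same principle underlies balanced sampling (Deville & Tillé, 2004) and the sample spaces of Koller & Megiddo (1994), and it is our closest baseline. Random polynomials give small $k$-wise independent spaces when all probabilities have a small common denominator (Joffe, 1974). Here that denominator is exponentially large. Window filters, as in sparse Fourier algorithms (Hassanieh et al., 2012), attenuate frequencies at distance at least $1/P$ from zero to a level $\delta$ with $O(P\log(P/\delta))$ taps. Their error grows with the seasonal amplitude, whereas we need exact cancellation. Our proofs also use color-coding (Alon et al., 1995) and the sparse grids of Smolyak (1963), whose randomized form is studied by Gnewuch & Wnuk (2020).

**Locally Decodable Codes.** Our superlinear lower bound adapts the random restriction argument of Katz & Trevisan (2000). One tool in the upper bound, Lemma 1, is a locally decodable code over the reals. It follows the matching vector approach (Dvir et al., 2011; Bhowmick et al., 2012), with subspaces in place of vectors, and uses the sphere argument of Behrend (1946). Hunter et al. (2026) give related lifts from the integers to finite fields. We prove the lemma in full but claim no priority for it. By itself it controls only one prime at a time and gives no variance reduction.

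## 3. Preliminaries

**Problem Statement.** There is one training example for each timestamp $t\in\{0,\dots,n-1\}$, and the objective is $f(\theta)=\frac1n\sum_t f_t(\theta)$. At a fixed $\theta$, write $g_t=\nabla f_t(\theta)\in\mathbb R^d$ and $\bar g=\nabla f(\theta)$. The strata for period $q$ are $\mathcal D_{q,a}=\{t:t\equiv a \pmod q\}$.

Let $V_q$ be the space of $q$-periodic sequences in $\mathbb R^d$, and define

$$
\tau_q^2(g)=\min_{h\in V_q}\frac1n\sum_t\|g_t-h_t\|^2,\qquad
\tau_{\le P}^2(g)=\min_{h\in V_1+\dots+V_P}\frac1n\sum_t\|g_t-h_t\|^2 .
$$

The first quantity is the within-stratum variance. The second also discounts sums of different seasons, so $\tau_{\le P}\le\min_{q\le P}\tau_q$. When $q\mid n$, the SCott anchor with one draw per stratum has variance $\tau_q^2/q$ (Lu et al., 2021, Lemma 1).

**Weighted Batches.** A *batch* is a measure $\mu$ on the timestamps. Its estimate $\mu(g)=\sum_t\mu(t)g_t$ is the gradient of a weighted loss, and costs one gradient evaluation per support point. We call $\mu$ *$P$-stratified* if

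$$
\mu(\mathcal D_{q,a})=|\mathcal D_{q,a}|/n\qquad\text{for all }q\le P\text{ and all }a. \tag{1}
$$

## 4. Motivation

Suppose a random batch, chosen independently of $g$, has mean squared error at most $C\min_{q\le P}\tau_q^2(g)$ for every $g$, where $C$ is any finite constant. Taking $g$ to be the indicator of a stratum shows that (1) holds almost surely. Every such guarantee is therefore subject to the following bounds.

**Theorem 1.**

*(a) For every $n\ge P$ there is a $P$-stratified batch of size at most $\Phi(P)$. If $n\le\Phi(P)$, the only $P$-stratified batch is $\mu\equiv1/n$.*

*(b) If $\Pi\mid n$, every $P$-stratified batch has size $\Omega(P\log P/\log\log P)$.*

Part (a) shows that the quadratic bound is exact in the worst case over $n$. Any improvement must exploit the freedom to choose timestamps in a longer series. Part (b) shows that even then, not knowing the period costs more than a constant factor.

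## 5. Stratifying for Every Period

### 5.1 From Periods to Fields

**Toy example.** Let $P=3$ and $n=6$. Give the timestamps $0,1,2,5$ the weights $\frac13,\frac13,\frac16,\frac16$. Both classes modulo $2$ have weight $\frac12$, and all three classes modulo $3$ have weight $\frac13$. The batch is not stratified modulo $6$, because its two residues are dependent.

**The general case.** When $\Pi\mid n$, the Chinese remainder theorem lets us prescribe the base-$p$ digits of a timestamp separately for each prime $p\le P$. We treat these digits as *fields*, like the calendar fields hashed by SCott. Being stratified modulo $q$ then means being jointly uniform on the fields that determine $t\bmod q$.

### 5.2 Stratifying All Cross-Classifications

A measure on $\prod_{i=1}^h\mathbb Z_{a_i}$ has *strength $k$* if its marginal on every set of at most $k$ coordinates is the uniform probability measure.

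**Theorem 2.** *Fix $k\ge1$ and let $N\to\infty$. For all $h\le N$ and integers $2\le a_1,\dots,a_h\le N$, there is a measure $\mu$ on $\prod_i\mathbb Z_{a_i}$ of strength $k$ and size at most $N^{k+o(1)}$ such that*

$$
|\mu|\big(\{x:x_T=c\}\big)\le N^{o(1)}\prod_{i\in T}a_i^{-1}\qquad\text{for all }0\le|T|\le k\text{ and all }c. \tag{2}
$$

*The $o(1)$ terms depend only on $k$ and $N$.*

The exponent $k$ is optimal whenever $k$ of the alphabets have size $N^{1-o(1)}$.

The proof first builds a well-spread measure whose marginals are almost uniform. Its error is spread over as many as $N^{2k}$ cells, but is described by only $O_k(N^k)$ numbers. We encode these numbers in the weights of a small correction, so that each cell recovers the number it needs by summing the weights it contains. The encoding creates unwanted dependence between fields. Each unwanted term is either invisible on $k$ fields or cheap enough to cancel directly.

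### 5.3 The Sampler

**Theorem 3.** *For every $\eta>0$ there is a constant $C_\eta$ with the following property. For every $P\ge2$ and every multiple $n$ of $\Pi$, there is a random $P$-stratified batch $\mu$ of size at most $C_\eta P^{1+\eta}$ such that, for every $d$ and all $g_0,\dots,g_{n-1}\in\mathbb R^d$,*

$$
\mathbb E\,\mu(g)=\bar g,\qquad
\mathbb E\|\mu(g)-\bar g\|^2\le\frac{\tau_{\le P}^2(g)}{P}\le\min_{q\le P}\frac{\tau_q^2(g)}{q}.
$$

A period can have up to $\log_2P$ prime factors, counted with multiplicity, while Theorem 2 concerns fixed $k$. We remove this restriction with a telescoping identity that adds strengths at a cost independent of their values. A sparse grid then combines primes of different magnitudes.

*Table 1. Batch sizes when $\Pi\mid n$.*

| Batch | Stratified for | Size |
|---|---|---|
| SCott anchor | divisors of one chosen $q$ | $q$ |
| Common refinement | all $q\le P$ | $e^{(1+o(1))P}$ |
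| Carathéodory | all $q\le P$ | $\le(3/\pi^2+o(1))P^2$ |
| **Theorem 3** | all $q\le P$ | $P^{1+o(1)}$ |
| Lower bound, Theorem 1(b) | all $q\le P$ | $\Omega(P\log P/\log\log P)$ |

## 6. Convergence Analysis

We now use the sampler as an anchor. Let $\Pi\mid n$ and $\Delta=f(\theta_0)-\inf f<\infty$.

**Assumption 1.** Every $\nabla f_t$ is $L$-Lipschitz.

**Assumption 2.** For every $\theta$, the sequence $g_t=\nabla f_t(\theta)$ satisfies $\tau_{\le P}(g)\le\tau$.

**Algorithm 1.** Put $R=1+\lfloor2\tau^2/(P\epsilon^2)\rfloor$, $m=RC_\eta P^{1+\eta}$, $K=\lceil\sqrt m\rceil$ and $S=1+\lfloor8\Delta L/\epsilon^2\rfloor$. For $s=0,\dots,S-1$:

1. If $K\mid s$, let $v_s$ be the average of $R$ independent estimates from Theorem 3 at $\theta_s$.
2. Otherwise draw a list $\xi$ of $K$ independent uniform timestamps and set $v_s=v_{s-1}+\frac1K\sum_{t\in\xi}\big(\nabla f_t(\theta_s)-\nabla f_t(\theta_{s-1})\big)$.
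3. Set $\theta_{s+1}=\theta_s-v_s/(2L)$.

Return $\hat\theta$ drawn uniformly from $\theta_0,\dots,\theta_{S-1}$.

**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 1 achieves $\mathbb E\|\nabla f(\hat\theta)\|\le\epsilon$, and its number of gradient evaluations is*

$$
O_\eta\!\left(P^{\eta}\left[P+\frac{\tau^2}{\epsilon^2}+\frac{\Delta L\sqrt P}{\epsilon^2}+\frac{\Delta L\tau}{\epsilon^3}\right]\right).
$$

For timestamp strata, the variance hypothesis of SCott reads $\tau_q^2/q=O(\epsilon^2)$ at every $\theta$. It implies Assumption 2 with $\tau^2=O(P\epsilon^2)$, which gives the following.

**Corollary 1.** *If that hypothesis holds for some unknown $q\le P$, then $P^{1+o(1)}+P^{1/2+o(1)}\Delta L/\epsilon^2$ gradient evaluations suffice.*

**Remark 1: The Price of an Unknown Period.** With $q$ known, the same loop costs $O(q+\sqrt q\,\Delta L/\epsilon^2)$. For $q$ comparable to $P$, Corollary 1 loses only $P^{o(1)}$. An anchor of Carathéodory size gives $O(P^2+P\Delta L/\epsilon^2)$ even when $\tau=0$. The square root is due to SPIDER, and our contribution is the smaller anchor.

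**Remark 2: Fewer Samples than Seasonal Components.** The scalar seasonal sequences span a space of dimension $\Phi(P)$. A batch of size $P^{1+o(1)}$ is far too small to identify an element of this space, yet it integrates all of them exactly.

**Remark 3: Scope.** Theorem 3 needs a series of length exponential in $P$, and its weights may be negative. Its constants are large, so it is a complexity result and we do not propose it for current benchmarks. The lower bounds concern weighted batches, and do not cover estimators that are nonlinear in the gradients.

## 7. Conclusions

When every candidate period divides the length of the series, the smallest batch stratified for all periods up to $P$ has size $P^{1+o(1)}$, and cannot have size $O(P)$. Such a batch can match the variance of every individual stratification simultaneously. We leave open whether the exponent one can be attained with nonnegative weights, or on a series of polynomial length.

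## A. Technical Proof

The *weight* of a character of $\prod_i\mathbb Z_{a_i}$ is the number of coordinates on which it is nontrivial. Two measures have the same marginals on all sets of at most $k$ coordinates exactly when their Fourier coefficients of weight at most $k$ agree. We then write $\mu\equiv_k\nu$.

To *average $R$ copies* of a random measure, take $R$ independent copies, translate each by an independent uniform group element, and average them. This preserves the mass and all almost-sure zeros of $\hat\mu$, and multiplies the size by at most $R$. For $\chi\ne1$ it divides $\mathbb E|\hat\mu(\chi)|^2$ by $R$, because the translated coefficients are independent and have mean zero.

### A.1 Proof to Theorem 1

**(a)** Over $\mathbb C$, the stratum indicators span the same space as the sequences $t\mapsto\zeta^t$, where $\zeta$ ranges over the $\Phi(P)$ roots of unity of order at most $P$. So (1) is a feasible linear system of rank at most $\Phi(P)$, and a basic solution has at most that many nonzero entries. For any solution, the polynomial $\sum_t(\mu(t)-1/n)x^t$ has degree less than $n$ and vanishes at all these roots. It is zero if $n\le\Phi(P)$.

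**(b)** Let $P$ be large, let $\mu$ have size $m$, and put $s=4m/P$. There are at least $P/(3\ln P)$ primes $p\in(P/2,P]$. For each of them, every class modulo $p$ has weight $1/p$, and at least $p/2\ge P/4$ classes contain at most $2m/p\le s$ support points.

Form a set $Z$ by keeping each support point independently with probability $\rho=(4/P)^{1/s}$. Call $p$ *seen* if all support points of some class modulo $p$ are kept. The classes are disjoint, so this has probability at least $1-(1-4/P)^{P/4}\ge1/2$.

Suppose $r$ primes are seen. For each, let $v_p\in\{0,1\}^Z$ indicate a surviving class, so that $\langle v_p,\mu\rangle=1/p$. The numbers $\sum_pc_p/p$ with integers $0\le c_p<p$ are distinct. Hence the vectors $\sum_pc_pv_p$ are distinct. Their entries lie in $\{0,\dots,P^2-1\}$, so $(P/2)^r\le P^{2|Z|}$ and $r\le4|Z|$.

Taking expectations gives $P/(6\ln P)\le4\rho m=\rho sP$, that is,

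$$
(P/4)^{1/s}\le6s\ln P .
$$

Either $s\ge\ln P$, or $s\ge\ln(P/4)/\ln(6\ln^2P)$. Both cases give the claim. ∎

### A.2 Proof to Theorem 2

#### A.2.1 Main Proof

We may take $N$ to be a large integer. Let $u_i$ be uniform on $\mathbb Z_{a_i}$ and put $u=\bigotimes_iu_i$.

**Step 1: A well-spread approximation.** Choose a prime $\ell\in[kN,2kN]$, and put $J=\lceil4k\log_2N\rceil$ and $W=2^J\ell$. Let $n_{i,j}(a)$ count the integers in $[0,2^j\ell)$ that are congruent to $a$ modulo $a_i$. The vector $n_{i,j}-2n_{i,j-1}$ compares two intervals of equal length, so it has mass zero and entries in $\{-1,0,1\}$. For $z\in\mathbb R^J$ define

$$
\alpha_i(z)=\frac1\ell\Big(n_{i,0}+\sum_{j=1}^Jz_j\,(n_{i,j}-2n_{i,j-1})\Big),\qquad \alpha(z)=\bigotimes_i\alpha_i(z).
$$

At $z^*=(2^{-j})_{j\le J}$ the sum telescopes to $\alpha_i(z^*)=n_{i,J}/W$.

Let $\mathcal Z=\{z\in\mathbb Z_{\ge0}^J:\sum_jz_j\le k\}$, and fix $z\in\mathcal Z$. Since $n_{i,0}\ge k$ entrywise, $\ell\alpha_i(z)$ is a nonnegative integer vector of mass $\ell$. Its entries are at most $\ell/a_i+1+k\le3\ell/a_i$. Choose a map $\phi_i:\mathbb F_\ell\to\mathbb Z_{a_i}$ that sends the uniform distribution to $\alpha_i(z)$.

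Let $\nu_z$ be the law of $(\phi_i(F(i)))_{i\le h}$, where $F$ is a uniform polynomial of degree less than $k$ over $\mathbb F_\ell$. Its values at any $k$ distinct points are independent and uniform. Thus $\nu_z\equiv_k\alpha(z)$, and $\nu_z$ has size at most $\ell^k$.

For a real polynomial $\psi$ of total degree at most $k$, Newton's forward difference formula reads

$$
\psi(z^*)=\sum_{m\in\mathcal Z}\prod_j\binom{z_j^*}{m_j}\,(\Delta^m\psi)(0).
$$

Each binomial coefficient has absolute value at most one, since $z_j^*\in[0,1]$. Expanding the differences gives $\psi(z^*)=\sum_{z\in\mathcal Z}\omega_z\psi(z)$, where the $\omega_z$ do not depend on $\psi$ and $\sum_z|\omega_z|\le2^k|\mathcal Z|$. The marginals of $\alpha(z)$ on at most $k$ coordinates are such polynomials. Therefore

$$
\nu:=\sum_{z\in\mathcal Z}\omega_z\nu_z\equiv_k\alpha(z^*).
$$

As $|\mathcal Z|=O_k(\log^kN)$, the measure $\nu$ has size at most $N^{k+o(1)}$ and satisfies (2).

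**Step 2: The form of the error.** Write $W=\kappa_ia_i+\rho_i$ with $0\le\rho_i<a_i$, and set

$$
D_i^0=\sum_{1\le a<a_i}(\delta_a-\delta_0),\qquad D_i^1=\sum_{1\le a<\rho_i}(\delta_a-\delta_0).
$$

Then

$$
u_i=\delta_0+\frac1{a_i}D_i^0,\qquad \alpha_i(z^*)=\delta_0+\frac{\kappa_i}{W}D_i^0+\frac1WD_i^1 .
$$

Corresponding coefficients lie in $[0,1]$ and differ by at most $1/W$. Expand both tensor products. Each $D_i^0$ and $D_i^1$ has mass zero, so a term with more than $k$ such factors is $\equiv_k0$. This leaves

$$
u-\nu\equiv_k\sum_{1\le|T|\le k}\ \sum_{\varepsilon\in\{0,1\}^T}c_{T,\varepsilon}\bigotimes_{i\in T}D_i^{\varepsilon_i}\otimes\bigotimes_{i\notin T}\delta_0,\qquad |c_{T,\varepsilon}|\le k/W. \tag{3}
$$

For $j\le k$, a random coloring $[h]\to[j]$ is injective on a given $j$-set with probability $j!/j^j$. By a union bound, some family of $O_k(\log N)$ colorings contains an injective one for every $j$-set. Assign each $T$ to one such coloring. Then group the terms of (3) by $j$, by coloring, and by the value of $\varepsilon$ on each color.

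This splits (3) into $O_k(\log N)$ measures of the form

$$
E=\sum_{(i_1,\dots,i_j)\in I_1\times\dots\times I_j}c_{i_1\dots i_j}\,D_{i_1}\otimes\dots\otimes D_{i_j},\qquad|c_{i_1\dots i_j}|\le k/W. \tag{4}
$$

Here $I_1,\dots,I_j$ are the color classes. For $i\in I_r$, the factor $D_i$ is the measure $\sum_{a\in A_i}(\delta_{ae_i}-\delta_0)$ on $G_r=\prod_{i'\in I_r}\mathbb Z_{a_{i'}}$, where $A_i\subseteq[a_i-1]$ and $e_i$ is the $i$-th coordinate vector.

**Step 3: Compressing the error.** Fix one measure (4), and take $Y$, $w_i$ and $S_{i,a}$ from Lemma 1. Define $\pi_r:Y\to G_r$ as follows. Coordinate $i$ of $\pi_r(y)$ is $a$ if $y\in S_{i,a}$ with $a\in A_i$, and is $0$ otherwise. For $i\in I_r$, let $H_i$ be the image of the measure $w_i$ under $\pi_r$.

The measure $H_i$ has mass zero. Its marginal on a coordinate $i'\in I_r$ gives weight $\mathbb I\{i=i'\}$ to each $a\in A_{i'}$, and weight zero to the other nonzero symbols. So $H_i\equiv_1D_i$. Put $R_i=D_i-H_i$. Then $\hat H_i$ vanishes at weight zero, and $\hat R_i$ vanishes at weights zero and one.

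Substitute $D_i=H_i+R_i$ in (4). This gives $E=\sum_{U\subseteq[j]}E_U$, where $E_U$ uses $R$ for the colors in $U$ and $H$ for the others. If $\hat E_U(\chi)\ne0$, then $\chi$ has weight at least two on each class in $U$ and at least one on each other class. Hence

$$
E_U\equiv_k0\qquad\text{whenever } j+|U|>k .
$$

Discard these terms.

For $i\in I_r$, all the $H_i$ are supported on the same set $\pi_r(Y)$. All the $R_i$ are supported on the union of this set with the coordinate axes of $G_r$, which contain at most $N^2$ points. So each remaining $E_U$ has size at most

$$
|Y|^{j-|U|}\,(|Y|+N^2)^{|U|}\le N^{j+|U|+o(1)}\le N^{k+o(1)}.
$$

Moreover $\|H_i\|_1\le|Y|$ and $\|R_i\|_1\le|Y|+2N$, so

$$
\|E_U\|_1\le N^j\,(k/W)\,(|Y|+2N)^j\le N^{-2k+o(1)}.
$$

Let $\mu$ be $\nu$ plus all the remaining terms $E_U$. Then $\mu\equiv_ku$, and its size is at most $N^{k+o(1)}$. The added terms have total $\ell_1$ norm at most $N^{-k}$, so (2) still holds. ∎

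#### A.2.2 Technical Lemma

**Lemma 1.** *There are a set $Y$ with $|Y|\le N^{1+o(1)}$, measures $w_1,\dots,w_N:Y\to[-1,1]$ of mass zero, and sets $S_{i,a}\subseteq Y$ for $i,a\in[N]$, with the following properties. For each $i$ the sets $S_{i,1},\dots,S_{i,N}$ are disjoint, and $w_{i'}(S_{i,a})=\mathbb I\{i=i'\}$ for all $i,i',a$.*

*Proof.* Fix integers $b\ge3$ and $A\ge2$. Put $v=b^2$ and $B=3bA$, and choose a prime $\ell\in(vAB^b,2vAB^b]$.

Consider the tuples $X=(x_1,\dots,x_b)$ with $x_r\in\{0,\dots,A-1\}^v$. They have at most $(vA^2)^{b^2}$ different Gram matrices. So some family $\mathcal X$ of at least $v^{-b^2}A^{b^3-2b^2}$ tuples shares one Gram matrix. Put $z_X=\sum_rB^{b-r}x_r$.

Let $X\ne X'$ in $\mathcal X$ first differ at index $r$, and put $e=x'_r-x_r$. Equality of the Gram matrices gives $\langle x_r,x_s-x'_s\rangle=\langle e,x'_s\rangle$. This equals $\|e\|^2/2$ for $s=r$, and has absolute value at most $bA\|e\|$ for $s>r$. Since $\|e\|\ge1$,

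$$
\langle x_r,z_X-z_{X'}\rangle\ge B^{b-r}\|e\|\left(\frac{\|e\|}2-\frac{bA}{B-1}\right)>0 .
$$

The left side is also at most $vAB^b<\ell$, so it is nonzero modulo $\ell$.

Let $Y=\mathbb F_\ell\times\mathbb F_\ell^v$ and $\psi_X(y_0,y)=y_0+\langle y,z_X\rangle$. Let $K_X$ be the span of the $b$ vectors $(-\langle x_r,z_X\rangle,x_r)$. Then $\psi_X$ vanishes on $K_X$. By the previous paragraph, $\psi_{X'}$ does not vanish identically on $K_X$ for any other $X'\in\mathcal X$. Define

$$
w_X=\frac{\ell\,\mathbb I\{\psi_X=0\}-1}{(\ell-1)\,|K_X|}.
$$

This measure has mass zero and values in $[-1,1]$. If $S$ is a coset of $K_X$ inside $\ker\psi_X$, then $w_X(S)=1$. For $X'\ne X$ the functional $\psi_{X'}$ is equidistributed on $S$, so $w_{X'}(S)=0$. There are at least $\ell^{v-b}\ge A^{b^3-b}$ such cosets.

Take the least $A\ge2$ with $v^{-b^2}A^{b^3-2b^2}\ge N$. Keep $N$ tuples, and $N$ cosets for each. Then

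$$
|Y|=\ell^{v+1}=O_b\Big(N^{(b+1)(b^2+1)/(b^3-2b^2)}\Big).
$$

The exponent tends to one as $b\to\infty$. ∎

### A.3 Proof to Theorem 3

Suppose each character $\chi$ of a finite abelian group has a *level* $\lambda(\chi)\in[1,\infty]$, with $\lambda(1)=1$. A *$Q$-sampler* is a random measure of mass one such that, for every $\chi\ne1$,

$$
\mathbb E|\hat\mu(\chi)|^2\le1/Q,\qquad\text{and}\qquad\hat\mu(\chi)=0\ \text{ whenever }\lambda(\chi)\le Q .
$$

On a product of groups, levels multiply.

#### A.3.1 Main Proof

Fix $0<\beta\le1/10$ and put $\gamma=(1+\beta)^2-1\le1/4$. Let $y\ge N_0(\beta)$ be a constant to be chosen later, where $N_0$ comes from Lemma 2.

For each prime power $p^e\le P$, let digit $(p,e)$ of $t$ be $\lfloor t/p^{e-1}\rfloor\bmod p$. By the Chinese remainder theorem, these digits and $\lfloor t/\Pi\rfloor$ identify the set of timestamps with

$$
G=\mathbb Z_{n/\Pi}\times\prod_{p^e\le P}\mathbb Z_p .
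$$

We use the coordinatewise group law of $G$. We split the coordinates into blocks of three kinds. For each block and each integer $Q\ge1$, we give a $Q$-sampler of size at most $2Q^{1+\gamma}$.

*The quotient.* The factor $\mathbb Z_{n/\Pi}$ is one block, and its nontrivial characters have level $\infty$. Use $Q$ independent uniform points with equal weights.

*Small primes.* For each $p\le y$, all digits of $p$ form one block. A nontrivial character has level $p^e$, where $e$ is its highest nontrivial digit. Let $e\ge0$ be maximal with $p^e\le\min(Q,P)$. Take $p^e$ equally weighted points that run through all values of the first $e$ digits, with the other digits independent and uniform. Nontrivial characters of level at most $Q$ have coefficient zero, and the others have second moment $p^{-e}$. Averaging $\lceil Q/p^e\rceil$ copies gives size at most $2Q$.

*Large primes.* Let $N_j=y^{(1+\beta)^j}$. For $j,e\ge1$, the digits $(p,e)$ with $N_{j-1}<p\le N_j$ form one block. The level of a character is the product of the primes at which it is nontrivial. Put $M=N_{j-1}$, $N=N_j$ and $r=\lfloor\log Q/\log M\rfloor$. A character of level at most $Q$ has weight at most $r$. Average $\lceil Q/M^r\rceil$ copies of the measure from Lemma 2. The size is at most

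$$
2QM^{-r}N^{(1+\beta)r}=2QM^{\gamma r}\le2Q^{1+\gamma}.
$$

A block of the third kind is nonempty only if $e\le\log P/\log N_{j-1}$. Summing over $j$, the number of nonempty blocks is

$$
b\le1+y+\frac{2\log P}{\beta\log y}.
$$

Lemma 3 gives a $P$-sampler $\mu_0$ on $G$ of size at most $C^bP^{1+8\gamma}$, where $C$ depends only on $\gamma$. In particular $C$ does not depend on $y$. We can therefore choose $y$ so large that $C^b=O_\beta(P^\beta)$. The size is then $O_\beta(P^{1+18\beta})$, and we take $\beta\le\eta/18$.

Let $\mu$ be the translate of $\mu_0$ by an independent uniform $x\in G$. Expand $g=\sum_\chi c_\chi\chi$ with $c_\chi\in\mathbb C^d$. Then

$$
\mu(g)-\bar g=\sum_{\chi\ne1}c_\chi\,\hat\mu_0(\chi)\,\chi(x).
$$

This has mean zero. By orthogonality of characters,

$$
\mathbb E\|\mu(g)-\bar g\|^2=\sum_{\chi\ne1}\|c_\chi\|^2\,\mathbb E|\hat\mu_0(\chi)|^2\le\frac1P\sum_{\lambda(\chi)>P}\|c_\chi\|^2 .
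$$

For $q\le P$, a $q$-periodic sequence depends only on the digits $(p,e)$ with $p^e\mid q$. It is thus a combination of characters of level at most $q$. This shows that $\mu$ is $P$-stratified. It also shows that subtracting any element of $V_1+\dots+V_P$ from $g$ leaves the last sum unchanged. By Parseval's identity, that sum is at most $\tau_{\le P}^2(g)$. ∎

#### A.3.2 Technical Lemmas

**Lemma 2.** *For every $0<\beta\le1$ there is $N_0(\beta)\ge2$ with the following property. Let $N\ge N_0(\beta)$ and $M\ge1$, and let $a_1,\dots,a_h$ be distinct primes in $(M,N]$. For every integer $r\ge0$ there is a random measure on $\prod_i\mathbb Z_{a_i}$ of strength $r$ and size at most $N^{(1+\beta)r}$ such that $\mathbb E|\hat\mu(\chi)|^2\le M^{-r}$ for all $\chi\ne1$.*

*Proof.* Let $s(r)$ be the least size for which the strength and second moment conditions can be met. A point mass gives $s(0)=1$.

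*Fixed strength.* Take $\mu$ from Theorem 2, and multiply each coordinate by an independent uniform nonzero residue. The resulting measure $\tilde\mu$ still has strength $k$. Let $\chi$ be nontrivial exactly on a set $T$ with $|T|>k$. The multiplications make $\chi$ uniform among all such characters. Parseval's identity for the marginal $\mu_T$ gives

$$
\mathbb E\big|\hat{\tilde\mu}(\chi)\big|^2\le\prod_{i\in T}\frac{a_i}{a_i-1}\sum_c\mu_T(c)^2
\le O(\log N)\,\|\mu\|_1\max_c|\mu_T(c)|\le N^{o(1)}M^{-k}.
$$

Here we used Mertens' bound $\prod_{p\le N}\frac p{p-1}=O(\log N)$, and then (2) for the empty set and for a $k$-subset of $T$. Averaging $N^{o(1)}$ copies shows that $s(k)\le N^{k+o(1)}$ for each fixed $k$.

*Adding strengths.* Let $\mu$ and $\nu$ be independent and attain $s(k)$ and $s(r)$. Subscripts $<i$, $\le i$ and $>i$ denote restriction to those coordinates, and $u$ is the uniform measure. Define

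$$
B_i=\mu_{<i}\otimes u_i-\mu_{\le i},\qquad \mu'=\mu+\sum_{i=1}^hB_i\otimes\nu_{>i}.
$$

The sum $\sum_iB_i\otimes u_{>i}$ telescopes to $u-\mu$. Hence

$$
\mu'-u=\sum_{i=1}^hB_i\otimes(\nu-u)_{>i}.
$$

Consider the Fourier coefficient of the $i$-th term at $\chi$.

- Its first factor is zero if $\chi_i=1$, and is $-\hat\mu_{\le i}(\chi_{\le i})$ otherwise. So it vanishes unless $\chi_{\le i}$ has weight greater than $k$, and its second moment is at most $M^{-k}$.
- Its second factor vanishes unless $\chi_{>i}$ has weight greater than $r$, and its second moment is at most $M^{-r}$.

Thus $\mu'$ has strength $k+r$. By independence and the triangle inequality in $L^2$, we have $\mathbb E|\hat\mu'(\chi)|^2\le h^2M^{-k-r}$ for $\chi\ne1$. Each $B_i$ has size at most $Ns(k)$, so $\mu'$ has size at most $2N^2s(k)s(r)$. Averaging $h^2\le N^2$ copies yields

$$
s(k+r)\le2N^4s(k)s(r).
$$

Fix $k=\lceil6/\beta\rceil$. For large $N$ we have $s(j)\le N^{j+\beta}$ for $1\le j\le k$. The recurrence then gives $s(k+r)\le N^{k+6}s(r)\le N^{(1+\beta)k}s(r)$, and induction finishes the proof. ∎

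**Lemma 3.** *Let $0<\gamma\le1/4$. Suppose that each of $G_1,\dots,G_b$ has, for every integer $l\ge0$, a $2^l$-sampler of size at most $2\cdot2^{(1+\gamma)l}$. Then for every $Q\ge1$ their product has a $Q$-sampler of size at most $C^bQ^{1+8\gamma}$, where $C$ depends only on $\gamma$.*

*Proof.* Take the samplers $\mu_{j,l}$ to be independent. Put $\mu_{j,-1}=0$ and $\partial_{j,l}=\mu_{j,l}-\mu_{j,l-1}$. Let $c=(1-2^{-\gamma})^{-1}$, and let $\Lambda$ be the least integer with $2^{(1-2\gamma)\Lambda}\ge(3c)^{2b}Q$. Writing $|l|=\sum_jl_j$, define

$$
\mu=\sum_{l\in\mathbb Z_{\ge0}^b,\ |l|\le\Lambda}\ \bigotimes_{j=1}^b\partial_{j,l_j}.
$$

*Exactness.* Suppose $\lambda(\chi)\le Q$, and put $l_j^*=\lceil\log_2\lambda(\chi_j)\rceil$. Then $\hat\partial_{j,l}(\chi_j)=0$ for $l>l_j^*$, and $|l^*|\le\log_2Q+b\le\Lambda$. The sum therefore telescopes to

$$
\hat\mu(\chi)=\prod_j\hat\mu_{j,l_j^*}(\chi_j)=\mathbb I\{\chi=1\}.
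$$

*Second moments.* For every $\chi_j$, trivial or not, $\|\hat\partial_{j,l}(\chi_j)\|_{L^2}\le3\cdot2^{-l/2}$. By independence across blocks, the unrestricted series $\sum_l\prod_j\hat\partial_{j,l_j}(\chi_j)$ converges absolutely in $L^2$. Its partial sum over $\{0,\dots,m\}^b$ is $\prod_j\hat\mu_{j,m}(\chi_j)$, which tends to zero if $\chi\ne1$. So $\hat\mu(\chi)$ is minus the tail of the series, and

$$
\|\hat\mu(\chi)\|_{L^2}\le3^b\sum_{|l|>\Lambda}2^{-|l|/2}\le(3c)^b\,2^{-(1/2-\gamma)\Lambda}\le Q^{-1/2}.
$$

Here we used $\sum_l2^{-\gamma|l|}=c^b$.

*Size.* The size of $\mu$ is at most

$$
\sum_{|l|\le\Lambda}4^b\,2^{(1+\gamma)|l|}\le(4c)^b\,2^{(1+2\gamma)\Lambda}.
$$

The claim follows from the minimality of $\Lambda$ and the inequality $(1+2\gamma)/(1-2\gamma)\le1+8\gamma$. ∎

### A.4 Proof to Theorem 4

This is the standard SPIDER argument with a different anchor. Let $e_s=\mathbb E\|v_s-\nabla f(\theta_s)\|^2$. If $K\mid s$, Theorem 3 gives $e_s\le\tau^2/(PR)\le\epsilon^2/2$. Otherwise the sampled increment is conditionally unbiased, and Assumption 1 gives

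$$
e_s\le e_{s-1}+\frac{\mathbb E\|v_{s-1}\|^2}{4K}.
$$

Summing within each block of $K$ steps,

$$
\sum_{s<S}e_s\le\frac{S\epsilon^2}2+\frac14\sum_{s<S}\mathbb E\|v_s\|^2 .
$$

Smoothness with step size $1/(2L)$ gives

$$
\|\nabla f(\theta_s)\|^2\le4L\big(f(\theta_s)-f(\theta_{s+1})\big)-\tfrac12\|v_s\|^2+\|v_s-\nabla f(\theta_s)\|^2 .
$$

Taking expectations and averaging over $s$, we obtain $\mathbb E\|\nabla f(\hat\theta)\|^2\le4\Delta L/S+\epsilon^2/2\le\epsilon^2$. Jensen's inequality gives the stated accuracy.

The number of gradient evaluations is at most $\lceil S/K\rceil m+2KS=O(m+\sqrt m\,\Delta L/\epsilon^2)$. Substituting $m=O_\eta\big(P^\eta(P+\tau^2/\epsilon^2)\big)$ completes the proof. ∎
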